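# Short Proofs of Indexability for Discounted Tracking of ON-OFF Markov Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the restless bandit in which a monitor tracks independent ON-OFF Markov links, with known transition probabilities, by taking a limited number of error-free link samples per step. He, Anandkumar, and Agrawal proved that this bandit is indexable when the discount factor satisfies $\beta\le 1/2$. We prove their theorem in a few lines, directly from the definition of the action values. The proof rests on the same numerical inequality as the existing short proofs, but needs no Bellman equation, optimal policy, threshold structure, or sensitivity estimate for the value function. A separate elementary argument then establishes indexability for every $\beta\in[0,1)$, as the same authors conjectured.**

***Index Terms*—Link sampling, restless multi-armed bandits, indexability, Whittle's index.**

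## I. Introduction

A monitor that can probe only a few links of a changing network must decide at each step which links to observe and which to estimate. Whittle's index policy [3] makes this decision by ranking the links, each according to the subsidy that would justify leaving it unobserved. The ranking makes sense when a larger subsidy never makes a link worth sampling again, a property called indexability.

For ON-OFF Markov links, He, Anandkumar, and Agrawal [1, Theorem 1] established indexability for $\beta\le1/2$ and conjectured it for all $\beta<1$. Two questions follow: How little is needed to prove their theorem? Can the restriction on $\beta$ be removed?

### A. Approach & Contributions

We answer both questions in the link sampling model of [1].

- *A direct proof for $\beta\le 1/2$:* After subtracting one step's subsidy from both action values, the passive value is nondecreasing in the subsidy and the active value is nonincreasing. This holds for each policy separately, so nothing has to be known about optimal behavior. The complete proof consists of Lemma 1 and the proof of Theorem 1.

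- *Extension to all $\beta<1$:* We show that a policy which samples on an interval of beliefs takes strictly fewer samples, in discounted expectation, if it skips one that is due. This yields the conjecture (Theorem 2), and also covers other bounded rewards under a convexity assumption (Corollary 1). This second proof is longer than the first, and the first does not depend on it.

We do not address the node sampling problem of [1], which is not a restless bandit.

### B. Related Work

The original proof [1], [2] shows that the optimal policy has two thresholds, and then that each threshold is monotone in the subsidy. The bound $1/2$ is now known to be independent of the model. Akbarzadeh and Mahajan [4, Proposition 2] obtain it for general arms with finite or countable state spaces, by bounding increments of the value function with the activation counts of optimal policies. Liu, Weber, and Zhang [5] obtain it for arms with noisy observations, from a criterion on passive times.

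In the shortest form we know, the existing argument has two steps. It first shows that raising the subsidy by $\delta$ raises the value function by an amount in $[0,\delta/(1-\beta)]$. It then inserts this estimate into the Bellman equation and uses $\beta/(1-\beta)\le1$. We take this last inequality from the earlier work. Our simplification is to apply it before optimizing over policies, which removes both the estimate and the Bellman equation. The saving is large relative to [1] and modest relative to this already short argument.

The result closest to Theorem 2 is due to Chen, Liew, and Shao [8, Theorem 2]. They prove indexability for binary Markov sources with a concave penalty under the long-run *average* criterion. Chen and Liew [9] treat the discounted criterion with a different index that does not require indexability. We know of no earlier proof of the discounted conjecture of [1].

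Our proof of Theorem 2 borrows three ideas. Differentiating in the subsidy at a point of indifference, and expanding by hitting times, both follow Liu and Zhao [6]. The interval structure of the sampling set appears in [1], [8]. In addition, the quantity that we show to be positive is the marginal work of Niño-Mora [7]. Our contribution is the proof of its positivity in Lemma 3.

Section II gives the model and Section III recalls indexability. Section IV proves the theorem of [1], Section V proves the conjecture, and Section VI concludes.

## II. Problem Formulation

### A. Link Dynamics and Rewards

Indexability is a property of each arm separately, so we consider one link. Its state is a Markov chain on $\{0,1\}$ that moves to state $1$ with probability $p_{01}$ from state $0$ and with probability $p_{11}$ from state $1$. Both probabilities are arbitrary in $[0,1]$. The state of the arm is the *belief* $x\in[0,1]$ that the link is currently in state $1$. Put

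$$\lambda:=p_{11}-p_{01},\qquad \mathcal Tx:=p_{01}+\lambda x. \tag{1}$$

There are two actions.

- The *active* action $U=1$ samples the link and earns $R^1(x)=1$. The next belief is $p_{11}=\mathcal T1$ with probability $x$, and $p_{01}=\mathcal T0$ otherwise.
- The *passive* action $U=0$ estimates the link and earns $R^0(x)=\max(x,1-x)$. The next belief is $\mathcal Tx$.

### B. Subsidy and Action Values

Fix $\beta\in[0,1)$ and write $C:=1/(1-\beta)$. A policy $\pi$, possibly history-dependent, generates beliefs $X(t)$ and actions $U(t)$ from $X(1)=x$. Its discounted passive time and discounted reward are

$$a_\pi(x):=\mathbb E_\pi\sum_{t\ge1}\beta^{t-1}\big(1-U(t)\big),\qquad b_\pi(x):=\mathbb E_\pi\sum_{t\ge1}\beta^{t-1}R^{U(t)}(X(t)).$$

Both lie in $[0,C]$. The first term of $a_\pi$ is determined by the first action, so

$$a_\pi(x)\ge1\ \text{ if } U(1)=0,\qquad a_\pi(x)\le C-1\ \text{ if } U(1)=1. \tag{2}$$

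If every passive step also earns a *subsidy* $m\in\mathbb R$, the best total reward with first action $U$ is

$$V_m(x;U):=\sup_{\pi:\,U(1)=U}\big[\,b_\pi(x)+m\,a_\pi(x)\,\big]. \tag{3}$$

## III. Preliminaries

As in [1], ties are counted as passive, so the *passive set* is

$$\mathcal P(m):=\{x\in[0,1]:V_m(x;0)\ge V_m(x;1)\}.$$

*Definition 1 (Indexability [3]):* An arm is indexable if $\mathcal P(m)\subseteq\mathcal P(m')$ whenever $m<m'$, and $\mathcal P(m)$ goes from $\emptyset$ to $[0,1]$ as $m$ goes from $-\infty$ to $\infty$. A bandit is indexable if all its arms are.

The condition on extreme subsidies holds for every $\beta\in[0,1)$.

*Lemma 1:* $\mathcal P(m)=\emptyset$ for $m<-C$, and $\mathcal P(m)=[0,1]$ for $m>C$.

*Proof:* Use (2), and compare with always sampling and never sampling, respectively:

$$\begin{aligned}
m<-C:&\qquad V_m(x;0)\le C+m<0\le V_m(x;1),\\
m>C:&\qquad V_m(x;1)\le C+m(C-1)<mC\le V_m(x;0).\qquad\blacksquare
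\end{aligned}$$

## IV. Indexability under Discount Factors up to One Half

*Theorem 1 ([1, Theorem 1]):* For $0\le\beta\le1/2$, the link sampling bandit is indexable.

*Proof:* By (3),

$$V_m(x;U)-m=\sup_{\pi:\,U(1)=U}\big[\,b_\pi(x)+m\,(a_\pi(x)-1)\,\big].$$

Since $C\le2$, (2) shows that every coefficient $a_\pi(x)-1$ is nonnegative for $U=0$ and nonpositive for $U=1$. Thus $V_m(x;0)-m$ is nondecreasing in $m$, and $V_m(x;1)-m$ is nonincreasing. Once $V_m(x;0)\ge V_m(x;1)$ holds, it therefore holds for all larger $m$. Lemma 1 gives the rest of Definition 1. ∎

*Remark:* The transition law was never used, and the rewards entered only through their bounds in Lemma 1.

## V. Indexability under All Discount Factors

For $\beta>1/2$ the two ranges in (2) overlap, and we need the structure of the belief dynamics.

### A. Interval Structure of the Sampling Set

Let $V_m(x):=\max_U V_m(x;U)$. We use two textbook facts about discounted decision processes with bounded rewards and finitely many actions [10, Ch. 6]. First, the Bellman equations hold:

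$$V_m(x;0)=m+R^0(x)+\beta V_m(\mathcal Tx), \tag{4}$$

$$V_m(x;1)=R^1(x)+\beta\big(xV_m(p_{11})+(1-x)V_m(p_{01})\big). \tag{5}$$

Second, value iteration started from $0$ converges uniformly to $V_m$. Only countably many beliefs are reachable from any given one, so the countable-state theory suffices.

*Lemma 2:* For every $m$, the set $[0,1]\setminus\mathcal P(m)$ is an interval, possibly empty.

*Proof:* If a convex function is substituted for $V_m$, the right-hand sides of (4) and (5) are convex in $x$, and so is their maximum. By value iteration, $V_m$ is convex. Since $R^0-R^1$ is convex, subtracting (5) from (4) shows that $V_m(x;0)-V_m(x;1)$ is convex in $x$. The set where it is negative is therefore an interval. ∎

### B. Effect of Skipping a Sample

Consider the policy that samples exactly when the belief lies in an interval $J$. In the next lemma, $n(y)$ can be read as its expected discounted number of samples from belief $y$. The same count is $g(y)$ if the first action is forced to be active, and $\beta n(\mathcal Ty)$ if it is forced to be passive.

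*Lemma 3:* Let $J\subseteq[0,1]$ be any interval, let $n:[0,1]\to[0,\infty)$ be bounded, and put

$$g(y):=1+\beta\big(y\,n(p_{11})+(1-y)\,n(p_{01})\big). \tag{6}$$

Suppose that $n(y)=g(y)$ for $y\in J$, and $n(y)=\beta n(\mathcal Ty)$ for $y\notin J$. Then $g(x)>\beta n(\mathcal Tx)$ for every $x\in J$.

*Proof:* Let $L(y):=\min\{t\ge1:\mathcal T^ty\in J\}$, with $\min\emptyset=\infty$. For $1\le k\le\infty$, define

$$\Delta_k(y):=g(y)-\beta^kg(\mathcal T^ky)=\sum_{0\le t<k}\beta^t\Delta_1(\mathcal T^ty), \tag{7}$$

where a term containing $\beta^\infty$ is read as $0$. Iterating the hypothesis on the bounded function $n$ gives $g(y)-\beta n(\mathcal Ty)=\Delta_{L(y)}(y)$. Evaluating (6) at $y=0$ and $y=1$ therefore yields

$$\Delta_{L(0)}(0)=\Delta_{L(1)}(1)=1. \tag{8}$$

Suppose that $\Delta_{L(x)}(x)\le0$ for some $x\in J$. Since $g\ge1$, the time $L(x)$ is finite, and the point $z:=\mathcal T^{L(x)}x\in J$ satisfies $g(z)>g(x)$. Exchanging the names of the two link states ($y\mapsto1-y$) preserves the hypotheses, so we may assume $z>x$. The affine function $g$ is then strictly increasing. So is every $\Delta_k$, whose slope is $1-(\beta\lambda)^k>0$ times that of $g$.

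Next, by (1),

$$\mathcal T^tx-x=(1+\lambda+\dots+\lambda^{t-1})(\mathcal Tx-x),\qquad t\ge1.$$

The first factor is at least $1$ if $\lambda\ge0$, and at least $1+\lambda\ge0$ if $\lambda<0$. As $z>x$, the second factor is positive. Hence

$$\mathcal T^tx\ge x\ \text{ for all }t,\qquad z\ge\mathcal Tx\ \text{ if }\lambda\ge0,\qquad z\ge\mathcal T^2x\ \text{ if }\lambda<0. \tag{9}$$

If $\Delta_1(x)$ were positive, then by (9) so would be every term of the sum (7) for $\Delta_{L(x)}(x)$. Thus

$$\Delta_1\le0\ \text{ on }[0,x]. \tag{10}$$

We now contradict (8).

*1) Nonnegative correlation ($\lambda\ge0$):* By (9), $\mathcal T$ maps $[0,x]$ into $[0,z]\subseteq[0,x]\cup J$. So $\mathcal T^t0\le x$ for all $t<L(0)$. Then (7) and (10) give $\Delta_{L(0)}(0)\le0$, contrary to (8).

*2) Negative correlation ($\lambda<0$):* Put $k:=L(1)$. Since $g$ is increasing, (8) gives

$$(1-\beta^k)\,g(1)\le1\le(1-\beta^{L(0)})\,g(0).$$

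As $g(1)>g(0)>0$, it follows that $k<L(0)$. In particular, $k$ is finite and $v:=\mathcal T^k1\in J$.

We claim that $u:=\mathcal T^{k+1}0$ also lies in $J$. Recall that $x,v,z\in J$, that even powers of $\mathcal T$ are increasing, and that odd powers are decreasing.

- If $k$ is even, then $x\le\mathcal T^{k+1}x\le u=\mathcal T^k(\mathcal T0)\le v$.
- If $k$ is odd, put $y:=\mathcal T^{k-1}0$, so that $y\le\mathcal T^{k-1}(\mathcal T1)=v$. We have $y\le x$: either $k=1$ and $y=0$, or $1\le k-1<L(0)$ and $y\notin J$, which rules out $x<y\le v$. Hence $v\le\mathcal T^k(\mathcal T0)=u=\mathcal T^2y\le\mathcal T^2x\le z$.

In both cases $u$ lies between two points of $J$, which proves the claim. Thus $L(0)=k+1$, and (7), (8), and (10) give

$$1=\Delta_{k+1}(0)=\Delta_1(0)+\beta\Delta_k(\mathcal T0)\le\beta\Delta_k(1)=\beta,$$

a contradiction. ∎

### C. Indexability of the Bandit

*Theorem 2:* For every $\beta\in[0,1)$, the link sampling bandit is indexable.

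*Proof:* By (3), each of $V_m(y;0)$, $V_m(y;1)$, and $V_m(y)$ is a finite-valued supremum of affine functions of $m$ with slopes in $[0,C]$. Each is therefore convex and continuous in $m$, with a right derivative in $[0,C]$. Write $\partial$ for this derivative, and put $D_m(y):=V_m(y;0)-V_m(y;1)$.

By Lemma 1, it suffices to exclude $x\in\mathcal P(m_1)\setminus\mathcal P(m_2)$ with $m_1<m_2$. Given such an $x$, let $m$ be the largest point of $[m_1,m_2]$ at which $D_m(x)\ge0$. Then $m<m_2$ and $D_\mu(x)<0$ for all $\mu\in(m,m_2]$, so

$$\partial D_m(x)\le0. \tag{11}$$

Define

$$J:=\{y: y\notin\mathcal P(\mu)\text{ for all }\mu>m\text{ sufficiently close to }m\},\qquad n(y):=C-\partial V_m(y).$$

Then $x\in J$ and $0\le n\le C$. Moreover, $J$ is an interval: any two of its points lie outside $\mathcal P(\mu)$ for all $\mu>m$ close enough to $m$, and by Lemma 2 so does every point between them.

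Let $g$ be given by (6). Differentiating (4) and (5), and using $C=1+\beta C$, we get

$$C-\partial V_m(y;0)=\beta n(\mathcal Ty),\qquad C-\partial V_m(y;1)=g(y). \tag{12}$$

Fix $y$, and let $U=1$ if $y\in J$ and $U=0$ otherwise. By the definition of $J$, we have $V_\mu(y)=V_\mu(y;U)$ along some sequence $\mu\downarrow m$ with $\mu>m$. By continuity the equality also holds at $m$, so $\partial V_m(y)=\partial V_m(y;U)$.

By (12), this says that $n(y)=g(y)$ on $J$ and $n(y)=\beta n(\mathcal Ty)$ off $J$. Lemma 3 and (12) now give

$$\partial D_m(x)=g(x)-\beta n(\mathcal Tx)>0,$$

contradicting (11). ∎

*Corollary 1:* Keep the belief dynamics of Section II, and let $R^0,R^1$ be bounded functions such that $R^1$ and $R^0-R^1$ are convex. Then the arm is indexable for every $\beta\in[0,1)$.

*Proof:* A common increasing affine transformation brings both rewards into $[0,1]$, and its only effect on the passive sets is to rescale $m$. The proofs of Lemmas 1 and 2 then apply unchanged, and the rest of the argument does not use the form of the rewards. ∎

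*Remarks:* Since the sampling intervals shrink as $m$ grows, their endpoints can only move inward. The threshold monotonicity of [1, Lemma 2] thus holds, in the weak sense, for all $\beta<1$. Taking $R^0=R^1=-H$ in Corollary 1, where $H$ is the binary entropy, gives the discounted counterpart of the result in [8]. Taking $R^0=0$ and $R^1(x)=x$ recovers the discounted indexability theorem of [6].

## VI. Conclusion

For $\beta\le1/2$, indexability of link sampling follows by comparing each policy's discounted passive time with $1$. For all $\beta<1$, it follows from the fact that skipping a due sample lowers the discounted sample count of an interval policy. The second argument relies on two-state links and error-free samples, and we make no claim for $\beta>1/2$ without these assumptions.

## References

[1] T. He, A. Anandkumar, and D. Agrawal, "Index-Based Sampling Policies for Tracking Dynamic Networks under Sampling Constraints," in *Proc. IEEE INFOCOM*, 2011.

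[2] T. He, A. Anandkumar, and D. Agrawal, "Tracking Dynamic Networks under Sampling Constraints: Supporting Materials," IBM, Tech. Rep. RC25025, July 2010.

[3] P. Whittle, "Restless Bandits: Activity Allocation in a Changing World," *Journal of Applied Probability*, vol. 25A, 1988.

[4] N. Akbarzadeh and A. Mahajan, "Conditions for Indexability of Restless Bandits and an $\mathcal O(K^3)$ Algorithm to Compute Whittle Index," *Advances in Applied Probability*, 2022; arXiv:2008.06111.

[5] K. Liu, R. Weber, and C. Zhang, "Low-Complexity Algorithm for Restless Bandits with Imperfect Observations," arXiv:2108.03812.

[6] K. Liu and Q. Zhao, "Indexability of Restless Bandit Problems and Optimality of Whittle Index for Dynamic Multichannel Access," *IEEE Trans. on Information Theory*, vol. 56, no. 11, pp. 5547–5567, 2010.

[7] J. Niño-Mora, "A Verification Theorem for Threshold-Indexability of Real-State Discounted Restless Bandits," *Mathematics of Operations Research*, 2020; arXiv:1902.09318.

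[8] G. Chen, S. C. Liew, and Y. Shao, "Uncertainty-of-Information Scheduling: A Restless Multi-armed Bandit Framework," *IEEE Trans. on Information Theory*, 2022; arXiv:2102.06384.

[9] G. Chen and S. C. Liew, "An Index Policy for Minimizing the Uncertainty-of-Information of Markov Sources," arXiv:2212.02752.

[10] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
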